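# Refreezing with Memory: Jacobian-Free Predictive Control of Gain-Schedulable Nonlinear Systems with a Uniform Iteration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive controllers that repeatedly refreeze a pseudo-linear model come with convergence guarantees that are local. This paper shows that a modified iteration, which stores the costates of its frozen subproblems as cuts, also terminates far from the origin. The assumption is gain schedulability: some causal law stabilizes the set of coefficient values under arbitrary switching. The algorithm is given neither this set nor the law, and it needs neither continuous coefficients nor a quadratic Lyapunov function.

Under polyhedral constraints, the controller can be tuned to stabilize any compact subset of the interior of the gain-scheduled null-controllable region, at a cost arbitrarily close to the min–max value. The number of quadratic programs per update has a bound that does not depend on the regularity of the plant. For convex coefficient sets, no deterministic controller with a plant-independent iteration cap can guarantee a cost below this value or a finite cost outside this region. Without constraints, one quadratic program per step gives global exponential stability. Finally, we determine how many coefficient evaluations a deterministic controller needs to halve an arbitrary unconstrained state. The worst case is exponential in the dimension, and also in the time constant, with exponents that are sharp up to logarithmic factors.

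## 1. Introduction

Many nonlinear plants can be written exactly as linear systems whose coefficients depend on the state and control. Freezing these coefficients along a predicted trajectory turns model predictive control (MPC) into a quadratic program (QP), whose solution supplies the next trajectory. This is the principle of quasi-linear-parameter-varying (quasi-LPV) MPC [3] and of iterative state- and control-dependent MPC (iSCD-MPC) [1,2].

The theory of this iteration is local. Hespe and Werner [4] analyze it as an inexact Newton method, and Floch et al. [5] relate it to sequential quadratic programming. Kamaldar [1] proves contraction near the origin with inactive constraints. The stability theorem of [1] for early termination assumes that a feasible sequence has been found, and the domain of attraction is left as an open problem.

Nonlocal guarantees are available from robust and gain-scheduled synthesis [6–8]. Those methods need an explicit description of the coefficient set, and they solve matrix inequalities or a dynamic program over all of it.

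This paper asks what can be guaranteed nonlocally when the coefficients can only be evaluated point by point and the number of evaluations is capped. The answer rests on one observation. A frozen costate is not a gradient of the nonlinear optimal cost, which causes the optimality gap in [1]. It does, however, define a globally valid cut for the *convex* value function of the associated gain-scheduling problem. Each predicted step therefore either satisfies a Bellman inequality on the true plant or improves a lower bound on that function, and the second event can occur only a bounded number of times.

There are four contributions, all for gain-schedulable plants.

First, we give a refreezing iteration with an explicit termination bound that involves no Lipschitz constant (Theorem 1). It yields constraint satisfaction, exponential stability, and nearly the min–max cost on compact subsets of the interior of the gain-scheduled null-controllable region (Theorem 2).

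Second, for convex coefficient sets, we show that this region and this cost are the limits of every deterministic controller with a plant-independent iteration cap (Theorem 3).

Third, without constraints, we obtain global exponential stability with one QP per step (Theorem 4). The forward Riccati adaptation of [1] lacks this property (Section 7).

Fourth, we prove lower bounds for deterministic controllers whose budget must serve all initial states (Theorem 5). They match our upper bounds up to logarithmic factors in the exponent (Corollary 1).

The algorithmic ingredients have a long history. Cuts on a value function come from nested decomposition and dual dynamic programming [9,10]. The closest method is robust dual dynamic programming [11], which selects worst-case scenarios from a known uncertainty set. Here the nonlinear plant selects them from an unknown set. Learning lower bounds along trajectories is the idea of real-time search [12], and the slack in our Bellman test is in the spirit of [13].

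Iteration bounds for dual dynamic programming appear in [14,15], where covering arguments give the exponent $n$. Our exponent $n/2+1$ uses the parallel-body idea from polytope approximation [16], and our dimension-free bound adapts the progress argument of bundle methods [17]. To our knowledge, the resulting guarantees for nonlinear plants, the converse, and the lower bounds are new.

Sections 2 and 3 give the notation and the problem, and Section 4 gives the algorithm. Section 5 contains the analysis, Section 6 treats complexity, Section 7 gives an example, and Section 8 concludes.

## 2. Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $s_+\triangleq\max\{s,0\}$. The $i$th row of a matrix $F$ is $F_i$, the $i$th component of $x$ is $x_{(i)}$, and $e_i$ is a coordinate vector. Logarithms are natural unless a base is shown.

## 3. Problem Formulation

Consider
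$$
x_{k+1}=A(x_k)x_k+B(x_k)u_k,\qquad J\triangleq\sum_{k\ge0}\big(\|x_k\|^2+\|u_k\|^2\big), \tag{1}
$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Positive-definite weightings reduce to this form by a change of coordinates. The constraints are
$$
x_k\in\mathcal X\triangleq\{x:\max_iF_ix\le1\},\qquad u_k\in\mathcal U\triangleq\{u:\max_iG_iu\le1\}.
$$
Let $h$ be the largest norm of a row of $F$ or $G$. The unconstrained case is $h=0$. An *evaluation* returns $(A(x),B(x))$ at a chosen point $x$.

**Remark 1.** Control-dependent coefficients are covered by the one-step delay of [1]. Take $(x_k,u_k)$ as the state and $u_{k+1}$ as the input, and split the control weighting between the two. The coefficient pair becomes
$$
\left(\begin{bmatrix}A(x,u)&B(x,u)\\0&0\end{bmatrix},\ \begin{bmatrix}0\\I\end{bmatrix}\right),
$$
which depends only on the extended state. Assumption (A1) below is then imposed on these pairs.

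Let $\Theta$ be any set that contains $(A(x),B(x))$ for all $x\in\mathcal X$. In the *gain-scheduling problem*, the dynamics are $x_{k+1}=A_kx_k+B_ku_k$, and the pairs $\theta_k=(A_k,B_k)\in\Theta$ are arbitrary. For a given initial state, a *policy* chooses $u_k$ as a function of $\theta_0,\dots,\theta_k$. For $\varepsilon\in[0,\frac12]$, define
$$
V_\varepsilon(x_0)\triangleq\inf_{\text{policies}}\ \sup_{\theta_0,\theta_1,\ldots\in\Theta}J,
$$
where $J$ is replaced by $\infty$ if some $x_k\notin(1-\varepsilon)\mathcal X$ or some $u_k\notin(1-\varepsilon)\mathcal U$. Let $V$ denote the same value without constraints. The *gain-scheduled null-controllable region* is $\mathcal D\triangleq\{x:V_0(x)<\infty\}$.

We call the plant *gain schedulable* if the following holds.

**(A1)** There exists $\gamma\ge1$ such that $V(x)\le\gamma\|x\|^2$ for all $x\in\mathbb R^n$.

Three properties follow.

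**(P1)** $V_0$ is convex, and hence continuous on $\operatorname{int}\mathcal D$. Indeed, a convex combination of two policies produces the same combination of their trajectories.

**(P2)** $V_\varepsilon(x)=(1-\varepsilon)^2V_0(x/(1-\varepsilon))$, by scaling.

**(P3)** There is a closed ball $\mathcal B\subset\operatorname{int}\mathcal D$ about the origin on which $V_\varepsilon=V$ for all $\varepsilon\in[0,\frac12]$. Indeed, nearly optimal unconstrained policies keep all states and inputs within $\sqrt{2\gamma}\|x_0\|$ of the origin.

**Remark 2.** Assumption (A1) concerns all sequences in $\Theta$, whereas the stabilizability assumption (A4) of [1] concerns one sequence. On the other hand, (A1) allows nonlinear policies and imposes no regularity on the coefficients.

It also has an intrinsic meaning. An unconstrained plant $f_0(x)+B(x)u$ has a factorization $f_0(x)=A(x)x$ satisfying (A1) if and only if there are a norm $p$ and constants $\lambda<1$ and $c$ such that each $x$ admits $u(x)$ with
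$$
\|u(x)\|\le c\,p(x),\qquad p\big(f_0(x)+B(x)u(x)\big)\le\lambda p(x).
$$
For necessity, take $p=\sqrt V$. For sufficiency, take $A(0)=0$ and $A(x)=f_0(x)g^{\rm T}/p(x)$, where $g$ is a subgradient of $p$ at $x$. At any state $\xi$, the input $u(x)g^{\rm T}\xi/p(x)$ then contracts $p$ by the factor $\lambda$. A related converse for Riccati feedback is given in [18].

## 4. Refreezing with Memory

### 4.1 Frozen QP and cuts

Fix a horizon $\ell\ge1$, a cost budget $v>0$, and $\varepsilon,\delta,\alpha\in(0,\frac12]$. These last three are a constraint margin, a tolerance, and a target contraction. With $\Lambda\triangleq v/\varepsilon^2$, define
$$
q(x)\triangleq\|x\|^2+\Lambda\big(\max_iF_ix-1+\varepsilon\big)_+^2,\qquad
r(u)\triangleq\|u\|^2+\Lambda\big(\max_iG_iu-1+\varepsilon\big)_+^2 .
$$
Then
$$
q(x)\le v\ \Rightarrow\ x\in\mathcal X,\qquad r(u)\le v\ \Rightarrow\ u\in\mathcal U. \tag{2}
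$$

The memory is a finite pool of *cuts* $(g,b)\in\mathbb R^n\times\mathbb R$, initially $\{(0,0)\}$. It defines
$$
M(\xi)\triangleq\max_{(g,b)}\,(g^{\rm T}\xi-b)\ge0.
$$
For a frozen pair $(A,B)$, define $\phi\ge0$ by
$$
\phi(\xi)^2\triangleq\min_{u}\big\{r(u)+q(y)+M(y)^2:\ y=A\xi+Bu\big\}. \tag{3}
$$
With one auxiliary scalar for each of the three maxima, (3) is a strictly convex QP in $m+2$ variables.

Lemma 1 shows that $\phi$ is convex. The *cut at $x$* is $(g,\ g^{\rm T}x-\phi(x))$, where $g$ is a subgradient of $\phi$ at $x$. When $\phi(x)>0$, one may take $g=A^{\rm T}p/\phi(x)$, where $2p$ is a multiplier of the constraint $Ax+Bu-y=0$. Thus a cut is a normalized frozen costate, and no plant derivative is used.

### 4.2 The iteration

**Algorithm 1.** Given $x_0\ne0$, evaluate $(A_0,B_0)$ at $x_0$ and set $j=0$. Repeat the following steps.

1. Solve (3) at $x_j$ with the pair $(A_j,B_j)$ and the current pool. Denote the result by $u$, $y$, and $\phi(x_j)$.
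2. *Retreat* if $j\ge1$ and $\phi(x_j)^2>t_j^2+\delta\|x_j\|^2$. That is, add the cut at $x_j$ to the pool, decrease $j$ by one, and go to step 1.
3. Otherwise *advance*. That is, set $u_j=u$, $x_{j+1}=y$, and $t_{j+1}=M(y)$, and increase $j$ by one.
4. If $j=\ell$ or $\|x_j\|\le\alpha\|x_0\|$, return $u_0,\dots,u_{j-1}$. Otherwise evaluate $(A_j,B_j)$ at $x_j$ and go to step 1.

Each pair is evaluated at the state to which it is applied. Hence $x_0,\dots,x_j$ is always an exact trajectory of (1).

### 4.3 Online terminal-penalty adaptation

Without constraints, the pool can also be updated along the closed loop, with no prediction beyond one step.

**Algorithm 2.** At step $k$, solve (3) at $x_k$ with the pair $(A(x_k),B(x_k))$, and apply the minimizer. If $\phi(x_k)^2>M(x_k)^2+\delta\|x_k\|^2$, add the cut at $x_k$.

If the penalty $\|y\|^2+M(y)^2$ were a quadratic form, then $\|\xi\|^2+\phi(\xi)^2$ would be its image under the Riccati map. The adaptation in [1] overwrites the penalty with this image. Algorithm 2 instead keeps what it has already learned.

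## 5. Theoretical Analysis

Assumption (A1) holds throughout this section. Define $\bar\gamma\triangleq(1+\Lambda h^2)\gamma$, and define $N\ge0$ by
$$
N(x_0)^2\triangleq\inf_{\text{policies}}\ \sup_{\theta_0,\theta_1,\ldots\in\Theta}\ \sum_{k\ge0}\big(r(u_k)+q(x_{k+1})\big),
$$
with no constraints imposed. The functions $q$ and $r$ are at most $(1+\Lambda h^2)\|\cdot\|^2$, and their penalty terms vanish on the tightened constraint sets. Therefore
$$
q(x)+N(x)^2\le\min\{V_\varepsilon(x),\ \bar\gamma\|x\|^2\}. \tag{4}
$$

### 5.1 Validity of the cuts

A pool is *valid* if $M\le N$ on $\mathbb R^n$. By (4), every cut in a valid pool satisfies $\|g\|\le\sqrt{\bar\gamma}$ and $b\ge0$.

**Lemma 1.** If the pool is valid and $(A,B)\in\Theta$, then $\phi$ is convex and $\phi\le N$. Hence the pool remains valid when the cut at any point is added.

*Proof.* The square root of the objective in (3) is the Euclidean norm of a vector whose entries are linear, or nonnegative and convex, in $(\xi,u)$. It is therefore jointly convex, and minimizing over $u$ preserves convexity.

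Consider any policy from $\xi$. Let $u$ be its response to $\theta_0=(A,B)$, and put $y=A\xi+Bu$. The worst-case cost of this policy is at least $r(u)+q(y)+N(y)^2\ge\phi(\xi)^2$. Thus $\phi\le N$. A cut is an affine minorant of $\phi$, and hence of $N$. ∎

### 5.2 Two counting lemmas

**Lemma 2.** Let $0<\eta\le R$, and let $y_1,\dots,y_K\in\mathbb R^d$ have norm at most $R$. Suppose there are unit vectors $w_k$ such that $w_k^{\rm T}(y_k-y_i)\ge\eta$ for all $i<k$. Then
$$
K\le d\,(4R/\eta)^{(d+1)/2}.
$$

*Proof.* Consider the caps
$$
C_k\triangleq\{z:\|z-y_k\|\le R,\ w_k^{\rm T}(z-y_k)>R-\eta\}.
$$
If $z\in C_k$ and $i<k$, then $w_k^{\rm T}(z-y_i)>R$, so $z\notin C_i$. The caps are thus disjoint subsets of a ball of radius $2R$.

Let $\omega_d$ be the volume of the unit ball, so that $\omega_d\le2\omega_{d-1}$. Each cap contains the interior of a cone of height $\eta$ and base radius $\sqrt{R\eta}$. Hence
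$$
K\,\omega_{d-1}(R\eta)^{(d-1)/2}\eta/d\le2\omega_{d-1}(2R)^d,
$$
which is the stated bound. ∎

**Lemma 3.** Let $M\le M'$ come from valid pools. For a fixed state and pair, let $\phi^2$ and $\phi'^2$ be the corresponding values of (3), and let $y$ be the optimal successor for $M$. If $M'(y)^2\ge M(y)^2+\delta\|y\|^2$, then
$$
\phi'^2-\phi^2\ge\Big(\frac{\delta\|y\|}{6\bar\gamma}\Big)^2 .
$$

*Proof.* Let $y'$ be the optimal successor for $M'$, and put $d=\|y'-y\|$. The objective in (3) remains convex after $\|y\|^2$ is subtracted. Optimality for $M$ therefore gives
$$
\phi'^2-\phi^2\ge d^2+\big(M'(y')^2-M(y')^2\big).
$$
Both terms are nonnegative, so the claim holds if $d\ge\delta\|y\|/(6\bar\gamma)$.

Otherwise $d\le\|y\|/12$. Both $M$ and $M'$ are $\sqrt{\bar\gamma}$-Lipschitz and vanish at the origin. Hence the second term is at least
$$
\delta\|y\|^2-2\bar\gamma d(2\|y\|+d)\ge\tfrac{11}{36}\delta\|y\|^2,
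$$
which also implies the claim. ∎

### 5.3 Finite termination

**Theorem 1.** Assume (A1), and let $x_0\ne0$ satisfy $V_\varepsilon(x_0)\le v$. Then Algorithm 1 terminates, and the following statements hold.

(i) The returned trajectory satisfies the constraints, $\|x_i\|^2\le\bar\gamma\|x_0\|^2$ for all $i\le j$, and
$$
\sum_{i<j}\big(\|x_i\|^2+\|u_i\|^2\big)\le\frac{V_\varepsilon(x_0)}{1-\delta}.
$$

(ii) If $\ell\ge2\bar\gamma\log(\bar\gamma/\alpha^2)$, then $\|x_j\|\le\alpha\|x_0\|$.

(iii) The algorithm makes at most $E$ evaluations and solves at most $2E$ QPs, where $H\triangleq\lceil\log_2(\sqrt{\bar\gamma}/\alpha)\rceil$ and
$$
E\triangleq\min\left\{\ell+\ell H(n+1)\Big(\frac{26\bar\gamma}{\delta}\Big)^{n/2+1},\ \ \Big(\frac{37\bar\gamma^3}{\delta^2\alpha^2}\Big)^{\ell}\right\}. \tag{5}
$$

*Proof.* For the analysis, set $t_0\triangleq N(x_0)$ and $Z_i\triangleq q(x_i)+t_i^2$. We show by induction on the operations of the algorithm that the pool is valid and the current trajectory satisfies the constraints. This is true initially.

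While it is true, every evaluated pair lies in $\Theta$, so a retreat preserves validity by Lemma 1. An advance from $x_i$ satisfies
$$
r(u_i)+Z_{i+1}=\phi(x_i)^2\le t_i^2+\delta\|x_i\|^2.
$$
This follows from the test in step 2 if $i\ge1$, and from Lemma 1 if $i=0$. Along the current trajectory, therefore,
$$
Z_{i+1}+r(u_i)+(1-\delta)\|x_i\|^2\le Z_i . \tag{6}
$$
By (4), $Z_0\le V_\varepsilon(x_0)\le v$. Hence $q(x_{i+1})\le v$ and $r(u_i)\le v$, and (2) completes the induction. Since also $Z_0\le\bar\gamma\|x_0\|^2$, summing (6) gives (i).

Validity gives $t_i\le N(x_i)$, so $\|x_i\|^2\le Z_i\le\bar\gamma\|x_i\|^2$. Then (6) implies $Z_{i+1}\le(1-1/(2\bar\gamma))Z_i$, which gives (ii).

It remains to prove (iii), which implies termination. Call each evaluated state a *node*, and call its index its *depth*. A node is removed when the algorithm retreats from it. At most one node of each depth exists at any time, and every node satisfies
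$$
\alpha\|x_0\|<\|x\|\le\sqrt{\bar\gamma}\|x_0\|.
$$

For the first bound, cover this range by $H$ intervals of the form $(\sigma/2,\sigma]$. Consider the removed nodes of one depth whose norms lie in one such interval. Let $x$ be one of them, with stored value $t$ and cut $(g,b)$. Let $(\hat g,\hat b)$ be the cut of an earlier one. That cut was in the pool when $x$ was created, so $t\ge\hat g^{\rm T}x-\hat b$. Since $t<\phi(x)\le\sqrt{\bar\gamma}\|x\|$, the test gives
$$
(g-\hat g)^{\rm T}x-(b-\hat b)\ \ge\ \phi(x)-t\ \ge\ \frac{\delta\|x\|}{2\sqrt{\bar\gamma}}. \tag{7}
$$

Moreover, $0\le b\le g^{\rm T}x\le\sqrt{\bar\gamma}\sigma$ and $\|(x,-\sigma)\|\le\sqrt5\|x\|$. Apply Lemma 2 in dimension $n+1$ to the points $(g,b/\sigma)$, with unit vectors along $(x,-\sigma)$ and
$$
R=\sqrt{2\bar\gamma},\qquad\eta=\frac{\delta}{2\sqrt{5\bar\gamma}}.
$$
There are at most $(n+1)(26\bar\gamma/\delta)^{n/2+1}$ such nodes. Summing over depths and intervals, and adding the at most $\ell$ nodes that are never removed, gives the first bound.

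For the second bound, fix a node. By (6), each advance from it has $\phi^2\le Z_0\le\bar\gamma\|x_0\|^2$. When the algorithm retreats from the resulting successor $y$, the new cut raises $M(y)^2$ by more than $\delta\|y\|^2$ above its value at that advance. By Lemma 3, the next value of $\phi^2$ at the fixed node is larger by at least $(\delta\alpha\|x_0\|/(6\bar\gamma))^2$. Each node therefore has at most $37\bar\gamma^3/(\delta\alpha)^2$ successors. All nodes have depth less than $\ell$, which gives the second bound.

Finally, each QP leads to an advance or a retreat, and there are at most $E$ of each. ∎

The bound (5) contains no Lipschitz constant and no bound on $\|A\|$ or $\|B\|$. Its second term does not involve the dimensions. Without constraints, $\bar\gamma=\gamma$ and $v$ plays no role, so one bound serves every initial state.

### 5.4 Domain of attraction

Consider the controller that calls Algorithm 1, applies the whole returned sequence, and then calls it again. At the origin it applies zero.

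**Theorem 2.** Assume (A1). Let $\mathcal K\subset\operatorname{int}\mathcal D$ be compact, and let $\kappa>0$. There are parameters $\ell,v,\varepsilon,\delta,\alpha$, depending only on $\Theta,\mathcal X,\mathcal U,\mathcal K,\kappa$, with the following property. For every plant whose coefficients on $\mathcal X$ lie in $\Theta$, and every $x_0\in\mathcal K$, the closed loop satisfies the constraints and
$$
J\le(1+\kappa)V_0(x_0),\qquad\|x_k\|\le\sqrt{\bar\gamma}\,\alpha^{\lfloor k/\ell\rfloor}\|x_0\|.
$$
Each call makes at most $E$ evaluations.

*Proof.* Enlarge $\mathcal K$ to contain $\mathcal B$. Choose $\delta$ with $(1+\delta)/(1-\delta)+\delta\le1+\kappa$.

By (P1) and (P2), $V_\varepsilon\to V_0$ uniformly on $\mathcal K$ as $\varepsilon\to0$. By (P3) and the inequality $V_0(x)\ge\|x\|^2$, we can therefore choose $\varepsilon$ such that $V_\varepsilon\le(1+\delta)V_0$ on $\mathcal K$. Set $v=\sup_{\mathcal K}V_\varepsilon$. Choose $\alpha$ with $\alpha\mathcal K\subset\mathcal B$ and $4\gamma\alpha^2\le\delta$, and choose $\ell$ as in Theorem 1(ii).

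By induction, call number $i\ge1$ starts in $\mathcal B$, at a state of norm at most $\alpha^i\|x_0\|$. Theorem 1 thus applies to every call. Each call supplies at most $\ell$ inputs, which gives the state bound. By (P3),
$$
J\le\frac{1+\delta}{1-\delta}V_0(x_0)+\sum_{i\ge1}2\gamma\alpha^{2i}\|x_0\|^2\le(1+\kappa)V_0(x_0).\qquad∎
$$

### 5.5 Optimality of the region and the cost

A particular plant may be controllable beyond $\mathcal D$, or at a cost below $V_0$. The next result shows that a capped iteration cannot guarantee this over the class. A *capped controller* is deterministic and makes at most $\rho_k<\infty$ evaluations at step $k$. The controller and the caps may depend on $\Theta$ and $x_0$, but not otherwise on the plant.

**Theorem 3.** Assume (A1), and let $\Theta$ be convex. For every capped controller, every $x_0$, and every $0\le w<V_0(x_0)$, there is a plant on which the controller violates a constraint or incurs $J>w$. Its coefficient map is $C^\infty$, takes values in $\Theta$, and is constant outside a compact set.

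*Proof.* Choose a finite $w'\le V_0(x_0)$ and $\kappa>0$ with $(1+\kappa)w<w'$. Put $\bar V\triangleq\min\{V_0,w'\}$. Concatenating policies shows that, for $x\in\mathcal X$,
$$
V_0(x)\le\sup_{(A,B)\in\Theta}\ \inf_{u\in\mathcal U}\big[\|x\|^2+\|u\|^2+V_0(Ax+Bu)\big].
$$
For each nonzero $x\in\mathcal X$, select a pair $\theta^\star(x)$ for which the infimum is at least $\bar V(x)-\kappa\|x\|^2$. Select any pair of $\Theta$ at the remaining points. Every admissible transition of the plant $\theta^\star$ then satisfies
$$
\bar V(x_k)\le(1+\kappa)\big(\|x_k\|^2+\|u_k\|^2\big)+\bar V(x_{k+1}).
$$
On an admissible trajectory of finite cost, $x_k\to0$, and thus $\bar V(x_k)\to0$ by (P3). Summing gives $J\ge w'/(1+\kappa)>w$.

Run the controller on $\theta^\star$. By some finite time it has violated a constraint or accumulated a cost above $w$. Up to that time, finitely many points have been visited or evaluated. Since $\Theta$ is convex, bump functions with disjoint supports give a map of the stated kind that agrees with $\theta^\star$ at those points. The controller behaves identically on that plant up to that time. ∎

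For $x_0\notin\mathcal D$, the theorem applies with every $w$.

### 5.6 Global stability with one QP per step

**Theorem 4.** Assume (A1) with no constraints. Apply Algorithm 2 to
$$
x_{k+1}=A(x_k)x_k+B(x_k)u_k+d_k,
$$
where the disturbances $d_k$ are arbitrary. Then at most $K\triangleq n(8\gamma/\delta)^{(n+1)/2}$ cuts are ever added. With $\beta\triangleq\sqrt{1-(1-\delta)/\gamma}$,
$$
\|x_k\|\le\gamma^{K+1/2}\Big(\beta^k\|x_0\|+\sum_{i<k}\beta^{k-1-i}\|d_i\|\Big). \tag{8}
$$

*Proof.* The pool stays valid by Lemma 1. If all cuts have $b=0$, then $\phi$ is positively homogeneous, so the next cut also has $b=0$. As in (7), a cut $g$ added at $x$ satisfies $(g-\hat g)^{\rm T}x\ge\delta\|x\|/(2\sqrt\gamma)$ for every earlier cut $\hat g$. Lemma 2 in dimension $n$, with $R=\sqrt\gamma$, gives the count.

Let $M_k$ be the function used at step $k$, and put $W_k(\xi)\triangleq(\|\xi\|^2+M_k(\xi)^2)^{1/2}$. This function is subadditive and lies between $\|\xi\|$ and $\sqrt\gamma\|\xi\|$. Let $y_k\triangleq x_{k+1}-d_k$. If no cut is added, then
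$$
W_{k+1}(y_k)^2\le\phi(x_k)^2\le W_k(x_k)^2-(1-\delta)\|x_k\|^2\le\beta^2W_k(x_k)^2.
$$
If a cut is added, then Lemma 1 and (4) give
$$
W_{k+1}(y_k)^2\le\gamma\|y_k\|^2\le\gamma\phi(x_k)^2\le\gamma(\gamma-1)\|x_k\|^2\le\gamma^2\beta^2W_k(x_k)^2 .
$$
In both cases, $W_{k+1}(x_{k+1})\le W_{k+1}(y_k)+\sqrt\gamma\|d_k\|$. The second case occurs at most $K$ times, and iterating gives (8). ∎

## 6. Computational Complexity Analysis

The two terms in (5) are exponential in the dimension and in the horizon, respectively. This section shows that such growth is unavoidable. There are no constraints, and we use two conventions.

**(C1)** Controllers are deterministic, have unlimited computation, and access the plant only through evaluations. Each applied input counts as one evaluation at the current state.

**(C2)** Fix any $L>0$. The class $\mathcal G(n,c,\tau)$ consists of the $n$-state plants whose coefficients are $C^\infty$, $L$-Lipschitz, and bounded by $c$, and that admit a linear gain schedule in the following sense. Each coefficient value $\theta=(A,B)$ has a gain $K_\theta$ of norm at most $c$, and every product of $k$ of the matrices $A+BK_\theta$ has norm at most $ce^{-k/\tau}$.

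These plants satisfy assumptions (A1)–(A4) of [1].

**Theorem 5.** Let $T\ge2$ be an integer, let $a\in[T^{-1/2},1]$, and let $n\ge10^4a^2T^2$. For every controller satisfying (C1), there are a single-input plant in $\mathcal G(n,\,12a\sqrt T,\,4T/a)$ and an initial state $x_0\ne0$ such that
$$
\|x_k\|\ge(1+a/4)^{\lfloor k/(T+1)\rfloor}\|x_0\| \tag{9}
$$
whenever $x_k$ is reached with fewer than $2^T$ evaluations.

*Proof.* The plant asks the controller to guess $T$ hidden signs, and each guess determines which sign is asked next. At the end, the plant exposes only the last wrong guess. We fix the signs by a resisting-oracle argument [19].

*Step 1: Nearly orthogonal subspaces.* The *labels* are the strings over $\{-1,1\}$ of lengths $0,\dots,T-1$, together with a symbol $*$. We regard $*$ as the parent of the empty string. There are $2^T$ labels.

Put $c=12a\sqrt T$. We need isometries $U_\nu:\mathbb R^{T+1}\to\mathbb R^n$ such that
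$$
\|U_\nu^{\rm T}U_\mu\|\le1/c\qquad(\nu\ne\mu). \tag{10}
$$
Draw them independently and uniformly. A coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $t$ with probability at most $e^{-nt^2/2}$ [20, Lemma 2.2]. The unit sphere of $\mathbb R^{T+1}$ has a $\frac14$-net of size at most $9^{T+1}$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on that net. Hence (10) fails with probability at most
$$
4^T81^{T+1}e^{-n/(8c^2)}<1,
$$
since $n\ge64c^2T$ and $T\ge2$.

*Step 2: The pairs.* Index the coordinates of $\mathbb R^{T+1}$ by $0,\dots,T$. Coordinate $0$ is the *amplitude*, and the others store guesses. Let $\Pi_j$ project onto coordinates $0,\dots,j$. Give each string $\nu$ a sign $s_\nu$. There are two kinds of pairs, each with a source label and a target label.

The *move* to a string $\nu$ of length $j$ from its parent $\mu$ is
$$
A=U_\nu\Pi_jU_\mu^{\rm T},\qquad B=U_\nu e_{j+1},\qquad K_\theta=a\,s_\nu e_0^{\rm T}U_\mu^{\rm T}.
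$$
For a string $\nu$ of length $T-1$ and $1\le i\le T$, let $\nu'$ be the prefix of $\nu$ of length $i-1$. The *check* of guess $i$, with source $\nu$ and target $*$, is
$$
A=U_*e_0\big((1+a/2)e_0-s_{\nu'}e_i\big)^{\rm T}U_\nu^{\rm T},\qquad B=0,\qquad K_\theta=0.
$$
Let $\Theta$ consist of the multiples of these pairs by numbers in $[0,1]$, with unchanged gains. The matrices $A$ and $B$ of a move do not depend on the signs.

*Step 3: The gain schedule is stabilizing.* It suffices to treat unscaled pairs. Split any sequence into maximal *runs* in which each source equals the preceding target. Within a run, checks are separated by exactly $T$ moves.

In closed loop, a move preserves the amplitude, keeps the earlier guesses, and stores $as_\nu$ times the amplitude. Hence a stretch of moves within a run has norm at most $D\triangleq\sqrt{1+a^2T}$. The first check of a run produces an amplitude whose absolute value is at most twice the norm of the vector that entered the run. Every later check reads a guess written during the run, and so multiplies the amplitude by $1-a/2$.

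A run of length $k$ has at least $k/(T+1)-2$ of these later checks. Its norm is therefore at most
$$
2D(1-a/2)^{k/(T+1)-2}\le8De^{-ak/(4T)}\le ce^{-ak/(4T)}.
$$
By (10), each junction between runs contributes a factor of at most $1/c$. The same bound thus holds for every sequence of length $k$.

*Step 4: Answering evaluations.* To *decode* a point $x$, choose a label $\nu$ that maximizes $\|U_\nu^{\rm T}x\|$. If $\nu=*$, answer with the move to the empty string. Otherwise let $j$ be the length of $\nu$. Append to $\nu$ the sign of $e_{j+1}^{\rm T}U_\nu^{\rm T}x$, taking $+1$ at zero, and call the resulting string $\omega$. If $j<T-1$, answer with the move to $\omega$.

If $j=T-1$, then $\omega$ has length $T$, and we call it a *leaf*. Scan $i=T,T-1,\dots,1$, and at each $i$ examine the sign of the prefix $\omega_1\cdots\omega_{i-1}$. If that sign is unassigned, set it to $-\omega_i$. If it equals $-\omega_i$, stop and answer with the check of guess $i$. If it equals $\omega_i$, the scan *passes* that prefix and continues.

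A scan can pass a prefix only after every leaf extending it has been scanned. Indeed, its sign was assigned by an earlier scan that arrived from its other child. Thus both children have been passed or are scanned leaves, and the claim follows by induction. Hence, with fewer than $2^T$ evaluations, no scan passes the empty prefix, and every scan produces an answer.

To obtain a Lipschitz plant, we make one modification. Let $\eta>0$. If the $t$th evaluated point lies within $2^{-t}\eta$ of an earlier one, copy that point's answer. Otherwise decode it.

By induction, after $t$ evaluations, points with different answers are at least $2^{-t}\eta$ apart. Also, each answer was obtained by decoding a point within distance $\eta$ of the evaluated point.

*Step 5: The trajectory.* Take $x_0=SU_*e_0$ and $\eta=aS/4$, with $S>0$ chosen below. Suppose that $x_k=U_\nu z$ with amplitude $z_{(0)}\ge S$. By (10) and $\eta\le\|z\|/4$, every point within $\eta$ of $x_k$ decodes to the label $\nu$. The applied pair therefore has source $\nu$.

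Moves preserve the amplitude and the earlier guesses, whatever the input. Each appended sign $\omega_i$ satisfies $\omega_iz_{(i)}\ge-\eta$. The final check uses a guess $i$ whose hidden sign is $-\omega_i$, so the new amplitude is
$$
(1+a/2)z_{(0)}+\omega_iz_{(i)}\ge(1+a/4)z_{(0)}.
$$
Since $\|x_k\|\ge z_{(0)}$, induction gives (9).

*Step 6: Interpolation.* After $2^T-1$ evaluations, assign the remaining signs arbitrarily. Points with different answers are at least $\Delta\triangleq2^{-2^T}\eta$ apart.

For each distinct answer $\theta$, mollification gives a smooth function $\chi_\theta$ with values in $[0,1]$ that equals one at the points with that answer. It vanishes beyond distance $\Delta/3$ from them and is $C_n/\Delta$-Lipschitz, where $C_n$ depends only on $n$.

The supports are disjoint, so the map $\sum_\theta\chi_\theta(x)\theta$ takes values in $\Theta$ and reproduces all the answers. Its coefficients are $L$-Lipschitz if $S$ was chosen large enough in terms of $n,T,a,L$. By Step 3, this plant belongs to the stated class. The controller is deterministic, so it produces the trajectory of Step 5 on this plant. ∎

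Let $\rho^\star(n,c,\tau)$ be the least number of evaluations with which one controller reaches $\|x_k\|\le\|x_0\|/2$ for every plant in $\mathcal G(n,c,\tau)$ and every $x_0$.

**Corollary 1.** There is an absolute constant $C$ such that, for all $c,\tau\ge2$,
$$
\log\rho^\star(n,c,\tau)\le C\min\{n\log(c\tau),\ \tau\log^2(c\tau)\}. \tag{11}
$$
Moreover, as $n\to\infty$ and $\tau\to\infty$, respectively,
$$
2^{\Omega(n)}\le\rho^\star(n,12,n^{3/2})\le2^{O(n\log n)},
$$
$$
2^{\Omega(\tau)}\le\sup_n\rho^\star(n,6\sqrt\tau,\tau)\le2^{O(\tau\log^2\tau)}.
$$

*Proof.* Multiply $x_k$ and $u_k$ by $e^{k/(2\tau)}$, which multiplies every pair by $e^{1/(2\tau)}$. The gain schedule shows that the scaled pairs satisfy (A1) with $\gamma=4c^4\tau$. The proof of Theorem 1 uses only that the pair attached to each node lies in $\Theta$, so it applies in these time-varying coordinates.

Take $\alpha=\delta=\frac12$ and $\ell=\lceil\tau\log(4\gamma)\rceil$. If the algorithm returns before depth $\ell$, the scaled state, and hence the true state, has been halved. Otherwise Theorem 1(i) gives
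$$
\|x_\ell\|^2\le e^{-\ell/\tau}\gamma\|x_0\|^2\le\|x_0\|^2/4.
$$
The total count is at most $E+\ell$, which gives (11).

For the lower bounds, apply Theorem 5 first with $a=T^{-1/2}$ and $T=\lfloor n/10^4\rfloor$, and then with $a=1$ and $T=\lfloor\tau/4\rfloor$. ∎

**Remark 3.** The constant in (8) is doubly exponential in $n$. By (9) with $a=T^{-1/2}$, a doubly exponential overshoot is unavoidable for deterministic controllers that make polynomially many evaluations per step, even when $\gamma$ is polynomial in $n$.

**Remark 4.** The initial state in Theorem 5 is very large. The theorem concerns budgets that must serve all initial states, and it does not exclude better bounds that grow with $L\|x_0\|$.

## 7. Analytical Example

This example shows that the algorithm of [1], which overwrites its terminal penalty, can diverge on a gain-schedulable plant.

Let $n=m=3$, with indices taken modulo 3. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Consider
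$$
x^+_{(i+1)}=2w_i(x)\,x_{(i)}+u_{(i+1)},\qquad w_i(x)\triangleq\chi\big(\|x\|^2-x_{(i)}^2\big).
$$
The coefficients are smooth, bounded, and Lipschitz, and the gain $-A$ is deadbeat. Hence Theorem 4 gives global exponential stability for all positive-definite weightings.

Now run Algorithm 1 of [1] without constraints, with any horizon $\ell\ge2$, any iteration cap $\rho\ge2$, and any diagonal $P_0\succ0$. Take $R=I$ and $Q=\zeta I$, where $\zeta=5^{-\ell}$. Start from $u_0=0$ and $x_0=Se_0$ with $S$ large.

Every Riccati map encountered preserves diagonal matrices and acts on their entries by
$$
p_i\mapsto\zeta+\frac{4w_i^2p_{i+1}}{1+p_{i+1}}.
$$
The input computed at step $k$ gives
$$
x_{k+2}=(I+\Sigma_k)^{-1}A(x_{k+1})x_{k+1},
$$
where $\Sigma_k$ is the image of $P_k$ under $\ell-2$ such maps. Thus $x_k$ is a positive multiple of $e_k$.

While $\|x_k\|\ge1$, we have $w_k(x_k)=1$, and the other two weights vanish. The forward recursion then resets every entry of $P_{k+1}$ except entry $k$ to $\zeta$. Consequently, for $k\ge2$,
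$$
P_k\preceq5\zeta I,\qquad\Sigma_k\preceq5^{\ell-1}\zeta I=I/5.
$$
For large $S$, the first four states have norm at least one. From then on, the norm grows by a factor of at least $5/3$ at every step.

## 8. Conclusions

For gain-schedulable plants, storing frozen costates gives a Jacobian-free iteration whose termination bound does not depend on the regularity of the coefficients. For convex coefficient sets, the min–max value and its domain describe, up to the boundary of that domain, exactly what a deterministic capped iteration can guarantee. The exponential worst-case cost of such a guarantee is unavoidable.

These results concern a modified iteration. They do not assert convergence to the fixed points of [1] or to the nonlinear optimum, and they exclude plants with an unstabilizable frozen pair, such as the nonholonomic integrator. It remains open whether a bound polynomial in $n$, $\gamma$, and $\log(2+L\|x_0\|)$ is possible for $L$-Lipschitz coefficients.
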